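\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\cg}{\mathsf{cg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Regret for Private Online Convex Optimization:\\ Realizable Losses and Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private online convex optimization with nonsmooth Lipschitz losses in dimension $d$ over $T$ rounds. In the realizable regime, where some point has zero loss throughout, we give a polynomial time algorithm with regret $\tilde O(d^{3/2}/\eps)$ under pure privacy and $\tilde O(d/\eps)$ under approximate privacy. Both bounds improve by a factor of $\sqrt d$ on the exponential time method of Asi, Feldman, Koren and Talwar (ICML '23). We prove that the first is optimal even against oblivious adversaries, and that the second is optimal against adaptive adversaries, who choose each loss after seeing the learner's action. Against adaptive adversaries we also determine the minimax regret, up to logarithmic factors, for every horizon and every value of the best total loss. In particular, the known rate $\tilde O(d^{1/4}\sqrt{T/\eps})$ cannot be improved, even for affine losses.
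\end{abstract}

\section{Introduction}

In online convex optimization, a learner repeatedly picks a point $x_t$ from a convex set in $\R^d$ and pays $f_t(x_t)$ for a convex loss $f_t$. Its regret is its total loss minus $L^\star$, the total loss of the best fixed point. When each loss encodes one person's data, we ask that the whole sequence $x_1,\dots,x_T$ be $(\eps,\delta)$-differentially private. The \emph{batch} version of the problem is well understood. If all losses are given in advance, the excess total loss caused by privacy is, up to logarithms \citep{BST14},
\[
\kappa=\begin{cases} d/\eps & \text{if }\delta=0 \text{ (pure privacy)},\\ \sqrt d/\eps & \text{if }\delta>0 \text{ (approximate privacy)}.\end{cases}
\]

The most basic online case is the \emph{realizable} one, in which the losses are nonnegative and $L^\star=0$. \citet{AFKT23a} showed that here the regret need only grow polylogarithmically with $T$. Their private experts algorithm, run on a cover of the domain, has regret $\tilde O(d^{3/2}/\eps)$ under approximate privacy and $\tilde O(d^2/\eps)$ under pure privacy. This left two questions. What is the right dependence on $d$? And can such a guarantee be obtained in polynomial time for nonsmooth losses?

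We prove the following, summarized in Table~\ref{tab}.
\begin{enumerate}
\item Under \emph{pure privacy}, the optimal realizable regret over long horizons is $\tilde\Theta(d^{3/2}/\eps)$, whether the adversary is oblivious or adaptive.
\item Under \emph{approximate privacy}, regret $\tilde O(d/\eps)$ is achievable against every adversary, and this is optimal against adaptive ones.
\end{enumerate}
One polynomial time algorithm attains both bounds. In both cases the online problem costs $\sqrt d$ times more than the batch problem. We do not determine the optimal rate for approximate privacy against oblivious adversaries.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Privacy} & \textbf{Previous upper bound} & \textbf{Our upper bound} & \textbf{Our lower bound}\\
\hline\hline
pure & $\tilde O(d^2/\eps)$ & $\tilde O(d^{3/2}/\eps)$ & $\Omega(d^{3/2}/\eps)$, oblivious\\
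\hline
approximate & $\tilde O(d^{3/2}/\eps)$ & $\tilde O(d/\eps)$ & $\tilde\Omega(d/\eps)$, adaptive\\
\hline
\end{tabular}
\caption{Realizable regret for long horizons. Tildes hide powers of $\log T$ and, if $\delta>0$, of $\log(1/\delta)$.}\label{tab}
\end{table}

\subsection{Beyond the Realizable Regime}

Without realizability, the best known guarantee against adaptive adversaries is $\tilde O(\sqrt{\kappa T})$. For $\delta>0$ this is the rate $\tilde O(d^{1/4}\sqrt{T/\eps})$ of DP-FTRL \citep{KMSTTX21}. To our knowledge, the best lower bound was of order $\sqrt T+\kappa$, which combines the non-private and batch bounds. It was therefore unclear whether privacy must multiply the regret or only add to it. We answer this as part of a full characterization.

\begin{theorem}[Minimax Regret]\label{thm:main}
Let the domain be the unit ball, $T\ge10$, $\eps\in(0,1]$, $0\le\delta\le1/(800T)$ and $L\ge0$. The minimax expected regret of $(\eps,\delta)$-private algorithms against adaptive adversaries that guarantee $L^\star\le L$ is
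\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\kappa T},\ \kappa\sqrt d+\sqrt{\kappa\sqrt d\,L}\Big\}\Big).
\]
\end{theorem}

\subsection{Overview of Results and Techniques}

Our algorithm (Section~\ref{sec:alg}) holds its action fixed until the accumulated loss crosses a threshold, and then publishes one noisy sum of subgradients. Each loss is used for one such release only, so privacy does not degrade with the number of updates. The noise has norm about $\kappa$, but its component in a fixed direction is only about $\kappa/\sqrt d$. We set the threshold at this smaller level and treat each release as a cutting plane. Then $\tilde O(d)$ cuts suffice, for a total loss of $\tilde O(\kappa\sqrt d)$.

An adaptive adversary can, however, choose the zero-loss point after seeing the noise, and so make some cuts badly wrong. For this reason a cut only lowers a log-concave density and never deletes a point. We show that no comparator can be hurt much by all the noise vectors together.

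The lower bounds reveal the comparator in $K$ pieces of length about $1/\sqrt K$, one per stage of about $\kappa$ rounds. A stage is too short to learn its piece privately, which suggests regret $\kappa\sqrt K$. The obstacle is that the learner has no need to learn the piece: a long, noisy vector that is weakly correlated with it does just as well. Our losses penalize such noise without penalizing the unrevealed pieces. Section~\ref{sec:pure} does so with a hidden subspace, and Section~\ref{sec:adaptive} by reacting to the learner's actions.

\subsection{Related Work}

\paragraph{Private Online Learning.}
The problem was studied by \citet{JKT12}, \citet{TS13} and \citet{KMSTTX21}. Against oblivious adversaries one can beat $\sqrt{\kappa T}$ in several regimes. For linear losses the cost of privacy is additive \citep{AS17}. For convex losses, lazy algorithms achieve $\tilde O(\sqrt T+\sqrt d\,T^{1/3}\eps^{-2/3})$ with $\delta>0$ \citep{AKLT24}. A recent preprint obtains $\tilde O(d^2\sqrt T+d^5/\eps)$ with $\delta=0$ in time $T^{O(d)}$ \citep{Few26}. Theorem~\ref{thm:main} rules out additive bounds against adaptive adversaries. For prediction from experts, \citet{AFKT23b} earlier separated oblivious from adaptive adversaries.

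The closest work is \citet{AFKT23a}, from which we take the use of the sparse vector technique to time the updates. At each update they run the exponential mechanism on past data, and so they pay for composition. Our lower bounds use packing \citep{HT10} and fingerprinting \citep{BUV14,DSSUV15}, with a chain of hidden directions in the style of \citet{NY83}. The idea of extracting many batch answers from one online transcript appears in \citet{JRSS23}.

\paragraph{Cutting Planes with Unreliable Feedback.}
\citet{PPS22} obtain logarithmic regret from corrupted subgradients by playing the centroid of a log-concave density and making soft cuts. We use this technique with a different update. Theirs is linear and is scaled by a bound on the subgradient, whereas our summed subgradients can be far longer than the loss they certify. We apply continuous exponential weights (see, e.g., \citealp{NR10}) to a hinge function instead. \citet{MOSZ25} observed that a cutting plane method needs accurate gradients only in the direction of the optimum. In their setting the optimum is fixed before the noise is drawn.

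\section{Model \& Preliminaries}

\subsection{Log-Concave Densities}

We write $\norm{\cdot}$ for the Euclidean norm, $\Ball$ for the unit ball of $\R^d$, and $a_+=\max\{a,0\}$. A density $\mu$ is \emph{log-concave} if $-\ln\mu$ is convex. Its \emph{centroid} is $\cg(\mu)=\int x\mu(x)\,dx$. A real affine function $Z$ of a log-concave random vector is log-concave or constant, and satisfies \citep[Theorem 5.22]{LV07}
\begin{equation}\label{eq:moment}
\E Z^2\le16\,(\E|Z|)^2 .
\end{equation}

\subsection{Setting: Private Online Convex Optimization}

The domain $\X\subseteq\Ball$ is a convex body, and in the lower bounds $\X=\Ball$. A \emph{loss} is a convex $1$-Lipschitz function on $\R^d$ that maps $\X$ into $[0,2]$. Any convex $1$-Lipschitz function has this form after subtracting its minimum over $\X$. Throughout, $T\ge10$ and $\eps\in(0,1]$.

\paragraph{Protocol.} In each round $t\in[T]$:
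\begin{enumerate}
\item The learner publishes $x_t\in\X$.
\item The adversary gives the learner a loss $f_t$, and the learner pays $f_t(x_t)$.
\end{enumerate}
Let $\Loss=\sum_tf_t(x_t)$, $L^\star=\min_{x\in\X}\sum_tf_t(x)$ and $\Reg=\Loss-L^\star$. An \emph{adaptive} adversary chooses $f_t$ knowing $x_1,\dots,x_t$. A \emph{delayed} adversary knows only $x_1,\dots,x_{t-1}$ (some papers call this one adaptive). An \emph{oblivious} adversary fixes all losses in advance.

\paragraph{Privacy.} Two laws $P,Q$ are $(\eps,\delta)$-close if $P(S)\le e^\eps Q(S)+\delta$ and $Q(S)\le e^\eps P(S)+\delta$ for all events $S$. We use the definition of privacy for adaptive inputs of \citet{JRSS23}. Let an adaptive adversary submit two losses in one round of its choice, with a hidden bit deciding which one the learner receives. The learner is \emph{$(\eps,\delta)$-private} if the two resulting laws of $(x_1,\dots,x_T)$ are always $(\eps,\delta)$-close. This implies the usual guarantee for fixed sequences that differ in one loss.

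\subsection{Noise Mechanisms}\label{sec:noise}

\paragraph{Thresholds.} Suppose each of a sequence of queries changes by at most $2$ between neighboring inputs. Add $\mathrm{Lap}(8/\eps)$ to a threshold and independent $\mathrm{Lap}(16/\eps)$ to each query. The index of the first noisy query to reach the noisy threshold, if any, is $(\eps/2,0)$-private \citep[Theorem 3.23]{DR14}.

\paragraph{Vectors.} Define a noise law $\mathcal N$ on $\R^d$ and a scale $b\ge1/\eps$ as follows.
\begin{itemize}
\item If $\delta>0$, then $b=12\sqrt{\ln(2/\delta)}/\eps$ and $\mathcal N$ is the Gaussian $N(0,(b/2)^2I)$.
\item If $\delta=0$, then $b=16\sqrt{d+1}/\eps$ and $\mathcal N$ has density proportional to $e^{-\eps\norm{\xi}/4}$.
\end{itemize}
Adding $\xi\sim\mathcal N$ to a vector of Euclidean sensitivity $2$ is $(\eps/2,\delta)$-private. This is \citet[Theorem A.1]{DR14} in the first case and the triangle inequality in the second. The moment generating functions $\E e^{\ip{\xi}{w}}$ are $e^{b^2\norm w^2/8}$ and $(1-16\norm w^2/\eps^2)^{-(d+1)/2}$, respectively. In both cases $\xi$ is symmetric, $\E\norm\xi^2\le db^2$, and $\E e^{\ip{\xi}{v}/b}\le2$ for $\norm v\le2$. Hence
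\begin{equation}\label{eq:noise}
\E\, e^{|\ip{\xi}{v}|/b}\le4\qquad\text{whenever }\norm v\le2 .
\end{equation}

\section{A Private Algorithm with Polylogarithmic Regret}\label{sec:alg}

This section proves the following bound. The algorithm needs no knowledge of $L^\star$.

\begin{theorem}[Regret of the Lazy Centroid Algorithm]\label{thm:upper}
Algorithm~\ref{alg} is $(\eps,\delta)$-private. Against every adaptive adversary,
\[
\E\,\Reg=O\big(\Gamma+\sqrt{\Gamma\,\E L^\star}\big),\qquad\text{where }\Gamma=d\,b\ln^2T .
\]
In the realizable regime this is $O(d^{3/2}\ln^2T/\eps)$ for $\delta=0$, and $O(d\sqrt{\ln(2/\delta)}\ln^2T/\eps)$ for $\delta>0$.
\end{theorem}

Rounds are grouped into \emph{epochs}, during which the action is constant. Epochs are grouped into \emph{phases}, whose only purpose is to tune the learning rate.

\begin{algorithm}[htbp]
\caption{Lazy Centroid Algorithm (halts after round $T$)}\label{alg}
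\DontPrintSemicolon
\SetAlgoNoLine
Set $A=\lceil d\ln T\rceil$ and $B=400\,b\ln T$.\;
\For{phases $i=0,1,2,\dots$}{
Set $\eta=2^{-i}$ and reset $\mu$ to the uniform density $\mu_0$ on $\X$.\;
\For{each of the next $4^iA$ epochs $k$}{
Set $y_k=\cg(\mu)$ and draw a threshold $\hat B=B/2+\mathrm{Lap}(8/\eps)$.\;
Play $y_k$ repeatedly. After each round, end the epoch if the loss paid in it so far, plus a fresh $\mathrm{Lap}(16/\eps)$, is at least $\hat B$.\;
Let $G_k$ be the sum over the epoch of one subgradient of each $f_t$ at $y_k$.\;
Draw $\xi_k\sim\mathcal N$ and set $\hat G_k=G_k+\xi_k$.\;
Multiply $\mu(x)$ by $e^{-\eta h_k(x)}$ and renormalize, where $h_k(x)=\big(2+\ip{\hat G_k}{x-y_k}/B\big)_+$.\;
}}
\end{algorithm}

Each $h_k$ is convex, so $\mu$ is always log-concave. We begin with privacy, whose proof is in the Appendix.

\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg} is $(\eps,\delta)$-private.
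\end{lemma}

Next we bound the mass that survives an update. The bound does not depend on the length of $\hat G_k$.

\begin{lemma}\label{lem:mass}
Let $\mu$ be log-concave, $g\in\R^d$ and $h(x)=(2+\ip{g}{x-\cg(\mu)})_+$. For all $\eta>0$,
\[
\int e^{-\eta h(x)}\mu(x)\,dx\le e^{-2\eta+128\eta^2}.
\]
\end{lemma}
\begin{proof}
Let $Z=2+\ip{g}{X-\cg(\mu)}$ with $X\sim\mu$, and let $H=Z_+$. Since $\E Z=2$, we have $\E H\ge2$ and $\E|Z|\le2\E H$. By \eqref{eq:moment}, $\E H^2\le64(\E H)^2$. The variable $V=2H/\E H$ therefore satisfies $0\le V\le H$, $\E V=2$ and $\E V^2\le256$. So $\E e^{-\eta H}\le\E e^{-\eta V}\le1-2\eta+128\eta^2$.
\end{proof}

We measure the harm that the $k$-th noise vector does to a point $x$ by
\[
\zeta_k(x)=\max\{\ip{\xi_k}{x-y_k}/B,\,-1\}.
\]

\begin{lemma}\label{lem:harm}
Let $x\in\X$ and $\eta\in[1/T,1]$. Conditioned on everything that precedes the draw of $\xi_k$, we have $\E e^{\eta\zeta_k(x)}\le e^{5\eta^2}$.
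\end{lemma}
\begin{proof}
Write $N=\ip{\xi_k}{x-y_k}$ and $\zeta=\zeta_k(x)=N/B+(-N-B)_+/B$. Using $\E N=0$, the inequality $a_+\le be^{a/b}$ and \eqref{eq:noise}, we get $\E\zeta\le4(b/B)e^{-B/b}\le1/T\le\eta$. Since $|\zeta|\le|N|/B\le|N|/(2b)$,
\[
e^{\eta\zeta}\le1+\eta\zeta+\tfrac12\eta^2\zeta^2e^{|\zeta|}\le1+\eta\zeta+\eta^2e^{|N|/b}.
\]
The expectation of the right side is at most $1+5\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F_k$ be the sum of the losses of epoch $k$. If the horizon interrupts the last epoch, define $\xi_k$ and $h_k$ for it in the same way, for the analysis only. Let $I$ be the last phase in which a round is played. If $I\ge1$ then $4^{I-1}A\le T$. So $2^I\le T$, and Lemma~\ref{lem:harm} applies in every phase.

Let $\mathcal G$ be the event that all Laplace draws have absolute value at most $48\ln T/\eps$. There are at most $2T$ draws, so $\P(\mathcal G^c)\le2/T^2$. On $\mathcal G$, every epoch has $F_k(y_k)\le B$, and every completed epoch has $F_k(y_k)\ge B/4$. Moreover, on $\mathcal G$,
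\begin{equation}\label{eq:hinge}
h_k(x)\le2+\frac{F_k(x)-F_k(y_k)}{B}+\zeta_k(x)\qquad\text{for all }x\in\X .
\end{equation}
Indeed, the right side is at least $2+\ip{\hat G_k}{x-y_k}/B$ by convexity. It is also nonnegative, because $F_k(x)\ge0$, $F_k(y_k)\le B$ and $\zeta_k\ge-1$.

Fix a phase $i\le I$, with rate $\eta=2^{-i}$ and $m\le4^iA$ epochs. With sums over its epochs, define two potentials:
\[
\Phi_i=\int e^{-\eta\sum_kh_k(x)}\mu_0(x)\,dx,\qquad
M_i=\int e^{\sum_k(\eta\zeta_k(x)-5\eta^2)}\mu_0(x)\,dx .
\]
The first is the product of the normalizing constants, so Lemma~\ref{lem:mass} gives $\ln\Phi_i\le-2\eta m+128\eta^2m$. By Lemma~\ref{lem:harm}, the second is a nonnegative supermartingale that starts at $1$, evaluated at a bounded stopping time. Hence $\E[M_i\mathbf 1\{I\ge i\}]\le\P(I\ge i)$.

Neither potential refers to a comparator, so we may choose one in hindsight. Let $x^\star$ attain $L^\star$, let $S=(1-1/T)x^\star+\X/T$, and write $\E_S$ for the uniform average over $x\in S$. The set $S$ has $\mu_0$-mass $T^{-d}\ge e^{-A}$. Restricting both integrals to $S$ and applying Jensen's inequality gives
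\[
\E_S\sum_k\big(2-h_k(x)\big)\le\frac A\eta+128\eta m,\qquad
\E_S\sum_k\zeta_k(x)\le\frac{A+\ln M_i}{\eta}+5\eta m .
\]
Add these, and use \eqref{eq:hinge} and $\ln M_i\le M_i$. On $\mathcal G$ we obtain
\[
\E_S\sum_k\big(F_k(y_k)-F_k(x)\big)\le2^iB\,(135A+M_i).
\]
Every point of $S$ is within $2/T$ of $x^\star$, so its total loss is at most $L^\star+2$. Sum over phases, bound the regret by $2T$ outside $\mathcal G$, and take expectations:
\[
\E\,\Reg\le3+136AB\sum_{i\ge0}2^i\,\P(I\ge i)\le3+272AB\;\E\,2^I .
\]
On $\mathcal G$, if $I\ge1$, then phase $I-1$ alone contributes $4^{I-1}AB/4$ to $\Loss$. Thus $2^I\le1+4\sqrt{\Loss/(AB)}$ on $\mathcal G$. Outside $\mathcal G$ we use $2^I\le T$. By Jensen's inequality,
\[
\E\,\Reg\le3+544AB+1088\sqrt{AB\,(\E L^\star+\E\,\Reg)} .
\]
Solving for $\E\,\Reg$ and noting that $AB=O(\Gamma)$ finishes the proof.
\end{proof}

\paragraph{Polynomial time implementation.}
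Each round needs one value and one subgradient of $f_t$. The centroid is computed from the vectors $\hat G_k$ alone, so approximating it does not affect privacy. If $y_k\in\X$ is at distance $r_k$ from the centroid, then $h_k$ differs from the function of Lemma~\ref{lem:mass} by at most $r_k\norm{\hat G_k}/B$. This changes only the bound on $\Phi_i$, and adds at most $\sum_kr_k(T+\norm{\xi_k})$ to the regret bound. It therefore suffices that $\E r_k\le1/(T(T+b\sqrt d))$, which is achieved by averaging polynomially many approximate samples from $\mu$. Suppose $\X$ has a membership oracle and contains a known ball of radius $r$. Since $\ln\mu$ can be evaluated up to a constant in time $O(dT)$, log-concave sampling \citep{LV06} gives a running time polynomial in $d$, $T$, $b$ and $\ln(1/r)$.

\subsection{The Worst-Case Rate}

The remaining upper bound in Theorem~\ref{thm:main} is essentially known \citep{TS13,KMSTTX21}. We include a short proof that covers both kinds of privacy.

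\begin{proposition}\label{prop:ogd}
Some $(\eps,\delta)$-private algorithm has $\E\,\Reg=\tilde O(\min\{T,\sqrt{\kappa T}\})$ against every adaptive adversary.
\end{proposition}
\begin{proof}
Let $n=\lceil b\sqrt d\rceil=\tilde O(\kappa)$. Regret never exceeds $2T$, so assume $T\ge n$. Use $m=\lceil T/n\rceil$ epochs of fixed length $n$, the last possibly shorter. Run projected gradient descent on the vectors $\hat G_k$ with step size $1/(n\sqrt m)$. Privacy follows as in Lemma~\ref{lem:priv}. By convexity,
\[
\Reg\le\sum_k\ip{\hat G_k}{y_k-x^\star}-\sum_k\ip{\xi_k}{y_k}+\Big\lVert\sum_k\xi_k\Big\rVert .
\]
Since $\E\norm{\hat G_k}^2\le2n^2$, the first term has expectation at most $3n\sqrt m$ \citep{Zin03}. The second has expectation zero, and the third at most $n\sqrt m$.
\end{proof}

\section{An $\Omega(d^{3/2}/\eps)$ Lower Bound for Pure Privacy}\label{sec:pure}

For $\delta=0$, the realizable bounds above are tight even when the losses are fixed in advance. The proof needs privacy only for fixed sequences.

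\begin{theorem}[Oblivious Adversaries]\label{thm:pure}
Let $d\ge1000$. For every $(\eps,0)$-private algorithm there is a fixed sequence of losses with $L^\star=0$ on which
\[
\E\,\Reg=\Omega\big(\min\{T,\ \sqrt{dT/\eps},\ d^{3/2}/\eps\}\big).
\]
\end{theorem}

The losses are distances to a shrinking chain of affine subspaces. A learner that follows the chain discloses it: reading the transcript \emph{backwards}, we can approximately recover the hidden directions one by one. That amounts to $\Omega(d)$ bits per stage, which is more than privacy allows.

\begin{proof}
Let $n=\min\{T,\lfloor d/(256\eps)\rfloor\}$, $K=\lfloor\min\{T/n,d/2\}\rfloor$ and $\gamma=1/\sqrt K$. Draw a uniformly random orthonormal system $v_1,\dots,v_K$ and put $x^\circ=\gamma\sum_jv_j\in\Ball$. For $0\le j\le K$, let $\Pi_j$ project onto the orthogonal complement of $v_{j+1},\dots,v_K$, and define
\[
\phi_j(x)=\norm{\Pi_j(x-x^\circ)} .
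\]
Stage $j\in[K]$ consists of $n$ rounds with loss $\phi_j$, and any remaining rounds have loss zero. All these losses vanish at $x^\circ$.

Let $z_j$ be the learner's average action in stage $j$, with $z_0=0$. Put $r_j=\phi_j(z_j)$ and $\Delta_j=z_j-z_{j-1}$. Then $r_0=0$, and $\Loss\ge n\sum_jr_j$ by convexity. Call $j\in[K]$ a \emph{hit} if
\[
\ip{v_j}{\Delta_j}>\tfrac12\norm{\Pi_j\Delta_j},
\]
and let $H$ be the number of hits.

\emph{Small loss implies many hits.} Replacing $v_j$ by $-v_j$ leaves $\phi_1,\dots,\phi_{j-1}$ unchanged. Hence $\ip{v_j}{z_{j-1}}\le0$ with probability at least $1/2$. Suppose this happens and $r_{j-1},r_j\le\gamma/4$. Then $\ip{v_j}{\Delta_j}\ge\gamma-r_j\ge3\gamma/4$. Since $\phi_{j-1}\le\phi_j$, we also have $\norm{\Pi_{j-1}\Delta_j}\le r_j+r_{j-1}\le\gamma/2$. As $\norm{\Pi_j\Delta_j}^2=\ip{v_j}{\Delta_j}^2+\norm{\Pi_{j-1}\Delta_j}^2$, the index $j$ is a hit. Markov's inequality now gives
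\begin{equation}\label{eq:hits}
\E H\ge\frac K2-\frac8\gamma\sum_j\E r_j\ge\frac K2-\frac{8\,\E\,\Loss}{\gamma n}.
\end{equation}

\emph{Privacy implies few hits.} First let $z_1,\dots,z_K$ be fixed vectors. Whether $j$ is a hit then depends only on $v_j,\dots,v_K$. Given $v_{j+1},\dots,v_K$, the vector $v_j$ is uniform on the unit sphere of the range of $\Pi_j$, which has dimension $D\ge d/2$. For a unit vector $w$, the cap $\{v:\ip vw\ge1/2\}$ has measure at most $e^{-D/8}$ \citep[Lemma 2.2]{Ball97}. So $j$ is a hit with conditional probability at most $e^{-d/16}$. Reveal the $v_j$ in reverse order and take a union bound over sets of indices to get
\[
\P(H\ge K/8)\le2^Ke^{-dK/128}.
\]
The same bound holds if the $z_j$ come from running the learner on identically zero losses, since they are then independent of the $v_j$. For each value of $(v_j)$, the true input differs from that one in $nK$ rounds. By group privacy, the probability of any event grows by a factor of at most $e^{\eps nK}\le e^{dK/256}$. Thus on the true input $\P(H\ge K/8)\le(2e^{-d/256})^K\le1/8$, and $\E H\le K/4$.

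Comparing with \eqref{eq:hits} gives $\E\,\Loss\ge n\sqrt K/32$. Some value of $(v_j)$ attains this bound, which has the claimed order.
\end{proof}

\section{Lower Bounds against Adaptive Adversaries}\label{sec:adaptive}

We now allow the adversary to react. A single construction covers both kinds of privacy and all values of $T$ and $L^\star$.

\begin{theorem}[Adaptive Adversaries]\label{thm:adaptive}
Let $0\le\delta\le1/(800T)$, and fix an $(\eps,\delta)$-private algorithm.
\begin{enumerate}
\item[(a)] Some adaptive adversary with affine losses forces $\E\,\Reg=\Omega(\min\{T,\sqrt{\kappa T}\})$.
\item[(b)] Let $d\ge10800\ln T$, $\Lambda=\kappa\sqrt{d/\ln T}$ and $L\ge0$. Some adaptive adversary that always keeps $L^\star\le L$ forces $\E\,\Reg=\Omega(\min\{T,\sqrt{\kappa T},\Lambda+\sqrt{\Lambda L}\})$.
\item[(c)] Both statements hold for delayed adversaries if $\kappa^{3/2}$ is included in each minimum.
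\end{enumerate}
\end{theorem}

By (c), when $\eps\le d^{-1/2}$ the realizable rate $\tilde O(d/\eps)$ is optimal against delayed adversaries as well.

\subsection{A Single Hidden Direction}

Draw $\theta$ uniformly from $[-1,1]^d$ and set $p=\theta/\sqrt d$. A \emph{sample from $p$} is a vector $u\in\{\pm1/\sqrt d\}^d$ with independent coordinates and mean $p$. Note that $\norm u=1$, $\norm p\le1$, $\E p=0$ and $\E\norm p^2=1/3$.

The next lemma follows from the standard packing and fingerprinting arguments and is proved in the Appendix. What matters for us is that its bound scales with the length of the output.

\begin{lemma}\label{lem:direction}
Let $z$, with $\norm z\le2$, be computed from $n\le\kappa/200$ independent samples from $p$ by an $(\eps,\delta)$-differentially private map. Then $\E\ip pz\le\frac1{10}\E\norm z+4n\delta$.
\end{lemma}

So if a move $z$ earns the reward $\ip uz$ and is charged $\norm z/10$, a private learner gains essentially nothing by moving. A comparator that moves along $p$ does gain.

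\subsection{The Adversary}

The parameters are a stage length $n$, a number of stages $K\le T/n$, and an offset $\lambda\in[0,1]$. Put $\gamma=1/(2\sqrt K)$. Draw independent copies $p_1,\dots,p_K$ of $p$, and an independent sample $u_t$ from $p_j$ for each round $t$ of stage $j$.

Let $c_1=0$. Stage $j$ is \emph{active} if $\norm{c_j}\le1/2$. Set $c_{j+1}=c_j+\gamma p_j$ if it is active, and $c_{j+1}=c_j$ otherwise. The comparator is $x^\circ=c_{K+1}\in\Ball$. The sequence $(c_j)$ is a martingale with $\E\norm{c_j}^2\le K\gamma^2/3=1/12$, so each stage is active with probability at least $2/3$.

In round $t$ of an active stage $j$, let $z_t=x_t-c_j$ and play
\[
f_t(x)=\big(\lambda+\ip{a_t}{x-c_j}\big)_+,\qquad a_t=\tfrac12\big(\tfrac1{10}w_t-u_t\big).
\]
All other rounds have loss zero. The vector $w_t\in\Ball$ charges the learner for moving:
\begin{itemize}
\item The adaptive adversary takes $w_t=z_t/\norm{z_t}$, or $w_t=0$ if $z_t=0$.
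\item The delayed adversary starts each stage with $w_t=0$, and takes $w_{t+1}$ to be the projection of $w_t+z_t/(2\sqrt n)$ onto $\Ball$.
\end{itemize}
Since $\norm{a_t}\le0.55$ and $\norm{x-c_j}\le3/2$ on $\Ball$, these are valid losses. For $\lambda=1$ they are affine on $\Ball$.

\begin{lemma}\label{lem:stage}
Suppose that either $n=1$, or $n\le\kappa/200$ and (for the delayed adversary only) $K\le n/1600$. Condition on the adversary's draws for the stages before $j$, and suppose stage $j$ is active. Then, summing over its rounds,
\[
\E\sum_t\ip{a_t}{x_t-c_j}\ge-\frac{\gamma n}{100}\qquad\text{and}\qquad\E\sum_t\ip{a_t}{x^\circ-c_j}\le-\frac{\gamma n}{10}.
\]
\end{lemma}
\begin{proof}
For the second bound, write $x^\circ-c_j=\gamma p_j+(x^\circ-c_{j+1})$. The last term has mean zero given everything up to the end of stage $j$. Also $\E\ip{a_t}{p_j}\le\frac12(\frac1{10}-\frac13)\le-\frac1{10}$.

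We turn to the first bound. If $n=1$, then $z_t$ is independent of $u_t$ and $\ip{w_t}{z_t}\ge0$, so the expectation is nonnegative. Otherwise let $\bar z=\frac1n\sum_tz_t$. Given $p_j$, the sample $u_t$ is independent of $z_t$, so $\E\sum_t\ip{u_t}{z_t}=n\E\ip{p_j}{\bar z}$.

The loss $f_t$ is determined by $c_j$, $u_t$ and the published actions. Changing one sample is therefore a legal move in the privacy game, and the map from the stage's samples to $\bar z$ is $(\eps,\delta)$-private. Lemma~\ref{lem:direction} gives
\[
\E\sum_t\ip{u_t}{z_t}\le\frac n{10}\E\norm{\bar z}+4n^2\delta .
\]
On the other hand, $\sum_t\ip{w_t}{z_t}\ge n\norm{\bar z}-\rho$. For the adaptive adversary this holds with $\rho=0$ by the triangle inequality. For the delayed one it holds with $\rho=2\sqrt n$ by the regret bound of online gradient ascent \citep{Zin03}. The terms in $\E\norm{\bar z}$ cancel, leaving
\[
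\E\sum_t\ip{a_t}{z_t}\ge-\rho/20-2n^2\delta .
\]
The hypothesis on $K$ gives $\rho/20\le\gamma n/200$. Since $\delta\le1/(800T)\le1/(800n\sqrt K)$, also $2n^2\delta\le\gamma n/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take $n=\min\{T,\max\{1,\lfloor\kappa/200\rfloor\}\}$. Let $R=\sum_t\ip{a_t}{x_t-x^\circ}$, summed over the active stages. By Lemma~\ref{lem:stage},
\begin{equation}\label{eq:lin}
\E R\ge\tfrac23K\cdot0.09\,\gamma n=0.03\,n\sqrt K .
\end{equation}

\emph{Part (a).} Take $\lambda=1$ and $K=\lfloor T/n\rfloor$. Then $\Reg\ge R$, and \eqref{eq:lin} gives the claim.

\emph{Part (b).} Let $\tau=\sqrt{\ln T/d}$, $K_0=1/(1600\tau^2)\ge1$ and
\[
K=\big\lfloor\min\big\{T/n,\ \max\{K_0,\ L/(24\tau n)\}\big\}\big\rfloor .
\]
Then $n\sqrt K$ is at least a constant times the claimed bound. Let $\mathcal E$ be the event that, in every round $t$ of every active stage $j$,
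\begin{equation}\label{eq:good}
\ip{u_t}{p_j}\ge0.3\qquad\text{and}\qquad|\ip{a_t}{x^\circ-c_{j+1}}|\le\tau .
\end{equation}
The first quantity is an average of $d$ independent variables in $[-1,1]$ with mean $1/3$. By Hoeffding's inequality, the first condition fails with probability at most $e^{-d/1800}\le T^{-6}$. For the second, condition on everything up to the end of stage $j$, and reveal the coordinates of $p_{j+1},\dots,p_K$ one at a time. This gives a martingale whose squared increment bounds sum to at most $K\gamma^2\norm{a_t}^2/d\le1/(12d)$. By Azuma's inequality, the second condition fails with probability at most $2e^{-6d\tau^2}=2T^{-6}$. Hence $\P(\mathcal E^c)\le3T^{-5}$. There are two cases.

In \emph{Case 1}, $K\le K_0$, so $\tau\le\gamma/20$. Take $\lambda=\gamma/20$. On $\mathcal E$ we have $\ip{a_t}{x^\circ-c_j}\le-\gamma/10+\tau\le-\lambda$. So every loss vanishes at $x^\circ$, and $\Reg=\Loss$. By Lemma~\ref{lem:stage}, $\E\,\Loss\ge\frac23Kn(\lambda-\gamma/100)\ge0.013\,n\sqrt K$.

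In \emph{Case 2}, $K>K_0$, so $\gamma<20\tau$ and $24\tau nK\le L$. Take $\lambda=12\tau\le1$. On $\mathcal E$ we have $|\ip{a_t}{x^\circ-c_j}|\le0.55\gamma+\tau\le\lambda$. So $f_t(x^\circ)=\lambda+\ip{a_t}{x^\circ-c_j}\le24\tau$, which gives $L^\star\le L$ and $\Reg\ge R$.

To guarantee $L^\star\le L$ on every run, let the adversary switch permanently to zero losses at the first round in which \eqref{eq:good} fails. It can check this because it draws all the $p_j$ in advance. The modified game coincides with the original on $\mathcal E$. Since $|\Reg|$, $\Loss$ and $|R|$ are at most $2T$, the runs outside $\mathcal E$ lower our estimate by at most $4T\cdot3T^{-5}\le0.002$. In both cases $\E\,\Reg\ge n\sqrt K/100$.

\emph{Part (c).} If $n\ge1600$, replace $K$ by $\min\{K,\lfloor n/1600\rfloor\}$ in the arguments above. This caps the bound at order $n^{3/2}$, which is $\Omega(\min\{T,\kappa^{3/2}\})$. If $n<1600$, the claimed bound is $O(1)$, and we take $n=K=1$.
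\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:ogd}, since $\Gamma=\tilde O(\kappa\sqrt d)$. For $d\ge10800\ln T$, the lower bound is Theorem~\ref{thm:adaptive}(b).

For smaller $d$, powers of $d$ are absorbed by the tilde. If $L\ge2/\eps$, run the adversary of part (a) for $\min\{T,\lfloor L/2\rfloor\}$ rounds and then play zero losses. If $L<2/\eps$, we need a realizable bound of $\Omega(\min\{T,1/\eps\})$. Draw a uniform sign $s$ and play $|\ip{e_1}{x}-s|$ for $\min\{T,\lfloor1/\eps\rfloor\}$ rounds. By group privacy, the event $E=\{\ip{e_1}{x_t}>0\}$ satisfies $\P_{s=1}(E)\le e\,\P_{s=-1}(E)+e/800$. Hence $\P_{s=1}(E^c)+\P_{s=-1}(E)\ge1/3$, and each of these rounds costs at least $1/6$ in expectation.
\end{proof}

\section{Discussion}

We determined, up to logarithms, the realizable regret under pure privacy in all three adversary models, and the regret against adaptive adversaries for all horizons and comparator losses. Over long horizons the realizable rate is $\kappa\sqrt d$, and it is attained in polynomial time.

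The main remaining case is approximate privacy against an oblivious adversary, or against a delayed one when $\eps\gg d^{-1/2}$. Our upper bound $\tilde O(d/\eps)$ applies there but may not be tight. The argument of Section~\ref{sec:pure} uses group privacy over the whole sequence, which gives too little when $\delta>0$. It would also be useful to close the logarithmic gaps, and to replace log-concave sampling by a cheaper update.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
Fix the adversary's randomness, and let it also see the end of each epoch and each $\hat G_k$. The actions are computed from this larger view. During an epoch, the adversary learns only that the epoch has not ended. So, given the earlier view, the losses it will present for as long as the epoch lasts form a fixed sequence.

Call the epoch that contains the round with two losses the \emph{challenge epoch}. Split the view into three parts. The part $V_1$ is everything up to and including the time at which the challenge epoch ends, $V_2$ is that epoch's $\hat G_k$, and $V_3$ is the rest.

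The probability that an epoch ends at a given time depends only on its losses up to that time. Hence all factors in the likelihood of $V_1$ are the same for both values of the hidden bit, except the one for the end of the challenge epoch. The partial sums in that epoch differ by at most $2$. By Section~\ref{sec:noise}, the two laws of $V_1$ are $(\eps/2,0)$-close.

Given $V_1$, the two values of $G_k$ are at distance at most $2$, so the two laws of $V_2$ are $(\eps/2,\delta)$-close. Given $(V_1,V_2)$, the law of $V_3$ does not depend on the bit, because the algorithm never uses the epoch's losses again. Composition gives $(\eps,\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Suppose first that $\delta=0$. By group privacy, the laws of $z$ under any two values of $p$ are within a factor $e^{n\eps}$ of each other. So the conditional law of $p$ given $z$ has density at most $e^{n\eps}$ with respect to the prior. For $z\ne0$ and $s>0$, Jensen's inequality and Hoeffding's lemma give
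\[
\exp\Big(s\,\E\big[\ip{p}{z/\norm z}\,\big|\,z\big]\Big)\le e^{n\eps+s^2/(2d)} .
\]
Optimizing over $s$ yields $\E[\ip pz\mid z]\le\norm z\sqrt{2n\eps/d}\le\norm z/10$.

Now let $\delta>0$. We follow \citet{DSSUV15}. Write the samples as $u_i=s_i/\sqrt d$, and let $g_l(\theta)=\E[z_l\mid\theta]$ for each coordinate $l$. The sign $s_{il}$ takes the value $\sigma\in\{\pm1\}$ with probability $(1+\sigma\theta_l)/2$. Differentiating gives
\[
(1-\theta_l^2)\,\partial_lg_l(\theta)=\E\Big[z_l\sum_i(s_{il}-\theta_l)\,\Big|\,\theta\Big].
\]
Integrate by parts in $\theta_l\in[-1,1]$ and sum over $l$ to obtain
\begin{equation}\label{eq:fp}
2\,\E\ip pz=\sum_{i=1}^n\E D_i,\qquad\text{where }D_i=\ip{z}{u_i-p}.
\end{equation}
Fix $i$. Let $z'$ be the output when $u_i$ is replaced by a fresh sample, and let $D'=\ip{z'}{u_i-p}$. Given $p$ and $z'$, the variable $D'$ has mean zero and variance at most $\norm{z'}^2/d$. Since $z'$ has the same law as $z$,
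\[
\E D'_+=\E(-D')_+=\tfrac12\E|D'|\le\frac{\E\norm z}{2\sqrt d}.
\]
Both $|D_i|$ and $|D'|$ are at most $4$. Applying privacy conditionally on $p$ and all the samples gives $\E(D_i)_+\le e^\eps\E D'_++4\delta$ and $\E(-D_i)_+\ge e^{-\eps}\E(-D')_+-4\delta$. Hence $\E D_i\le\sinh(\eps)\E\norm z/\sqrt d+8\delta$. Substituting into \eqref{eq:fp} and using $\sinh\eps\le2\eps$, we get $\E\ip pz\le(n/\kappa)\E\norm z+4n\delta$.
\end{proof}

\end{document}
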